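# REUSING SECANT-UPDATED FACTORIZATIONS ALONG A PATH: A DICHOTOMY FOR METHODS WITH A TRIANGULAR FACTOR

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In Martínez's family of quasi-Newton methods, both factors of $B_k=A_k^{-1}R_k$ are updated by a least-change rule. We ask whether the factors can be carried indefinitely from one system to the next when a dense, nonsingular $n\times n$ Jacobian changes by $O(h)$ per step. For uniformly independent steps, the factors follow a linear differential equation as $h\to0$. If one factor is triangular, we prove a dichotomy for this limit. Either the factors are locally a function of the Jacobian, or closed paths in an arbitrarily small neighborhood make them singular or arbitrarily large. With more than $n^2+n$ free parameters, the second case holds for every choice of scalar products, and this threshold is sharp. With Frobenius norms, eight of Martínez's nineteen dense methods fall in the second case, including the "dense-triangular" method. For small $h$ and uniformly independent steps, the other eleven keep $B_k$ within $O(h)$ of the Jacobian along paths of any length in a compact set of factorizable matrices.

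## 1. INTRODUCTION

Continuation methods and implicit integrators must solve nonlinear systems

$$F(x,t)=0,\qquad x\in\mathbb R^n,\quad n\ge2, \tag{1.1}$$

for many nearby values of $t$. A quasi-Newton iteration

$$x^{k+1}=x^k-B_k^{-1}F(x^k,t_k) \tag{1.2}$$

suits this situation, because the matrix obtained for one system can be used to start the next. Broyden's update [4] has been employed in this way for tracing curves [1,7] and for stiff differential equations [3].

Dennis and Marwil [6] proposed to update the factors of $B_k$ directly. Johnson and Austria [8] obtained a superlinearly convergent method of this kind, and Chadee [5] developed a sparse version in a study of continuation. Martínez [12] then introduced a general family. Given linear manifolds $S_A,S_R\subset\mathbb R^{n\times n}$ and two norms induced by scalar products, one writes $B_k=A_k^{-1}R_k$ and obtains $(A_{k+1},R_{k+1})$ from the problem

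$$\text{Minimize}\quad\alpha\|A-A_k\|_a^2+\beta\|R-R_k\|_b^2\qquad\text{s.t.}\quad Rs_k=Ay_k,\ A\in S_A,\ R\in S_R. \tag{1.3}$$

Here $0<\alpha<1$, $\beta=1-\alpha$, $s_k$ is the step and $y_k=F(x^k+s_k,t_k)-F(x^k,t_k)$.

This family allows the factorization to be redundant: many pairs in $S_A\times S_R$ may represent one matrix. The new dense method favored in [12] is of this type. In this "dense-triangular" method, $A$ is arbitrary and $R$ is upper triangular. One starts from a Q-R factorization and lets $A_k$ lose its orthogonality.

Redundancy causes no difficulty in the local theory [12,13], where the errors of the mean Jacobians have a small sum. Along a path there is no such bound. We therefore ask which members of the family can keep their factors indefinitely.

We answer this question for dense, nonsingular, slowly varying Jacobians. Our main result (Theorem 3.2) concerns the limit of small increments for methods with a triangular factor. For them there is no harmless drift. Unless all closed paths near a Jacobian return the factors exactly, some of these paths make the factors singular or arbitrarily large. If $\dim S_A+\dim S_R>n^2+n$, no choice of scalar products in (1.3) prevents this. Theorem 3.3 gives the consequences for the iteration itself.

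In Section 4 we classify the dense methods of [12] with Frobenius norms. In particular, we show that the limiting dense-triangular factors become singular along a generic periodic path.

Several of our tools come from elsewhere. Uniformly independent steps were used for Broyden's method by Powell [15] and by Moré and Trangenstein [14]. Lemma 3.3 adapts an estimate which is standard in that setting and in adaptive filtering [17]. The limit equation is a parallel transport, as in Kato's adiabatic theorem [9]. Drift under a least-change rule is known for redundant robot arms (Klein and Huang [10]), and we take the word "repeatable" and the Lie bracket test from Shamir and Yomdin [16]. The transport of Gram factors around closed paths is studied in [2].

The bracket test only decides whether there is drift. Our contribution is to show that, for secant updates with a triangular factor, any drift can be made to destroy the factorization, and to identify the methods which drift.

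**NOTATION**

$\|\cdot\|$ is the 2-norm, $\|\cdot\|_F$ is the Frobenius norm, and $e_1,\dots,e_n$ is the canonical basis.

Pairs of matrices are written $Z=(A,R)$ or $\zeta=(A_\zeta,R_\zeta)$, and $GZ=(GA,GR)$. A pair is *nonsingular* if both of its factors are.

We set $|Z|^2=\alpha\|A\|_a^2+\beta\|R\|_b^2$. The scalar product $\langle\cdot,\cdot\rangle$, distances and projections of pairs refer to this norm.

## 2. THE FAMILY ALONG A PATH

Let $S=S_A\times S_R$, let $S_0$ be the subspace parallel to $S$, and put $L_JZ=R-AJ$. Throughout the paper, $\mathcal D$ is an open set of nonsingular matrices such that

$$L_J(S_0)=\mathbb R^{n\times n}\quad\text{for all }J\in\mathcal D. \tag{2.1}$$

This is what we mean by the dense case. It holds near $J^*$ whenever all matrices near $J^*$ have a nonsingular factorization $\mathcal Z(J)=(\mathcal A(J),\mathcal R(J))\in S$ which is continuous at $J^*$. Indeed,

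$$L_{J^*}\big(\mathcal Z(J^*+tX)-\mathcal Z(J^*)\big)=t\,\mathcal A(J^*+tX)X,$$

so $L_{J^*}(S_0)$ contains $\mathcal A(J^*)X$ for every $X$.

Define

$$W(J)=\{Z\in S: L_JZ=0\},\qquad W_0(J)=\{\zeta\in S_0:L_J\zeta=0\}.$$

Thus $W(J)$ consists of the exact factorizations of $J$, including singular pairs, and its dimension is $\dim S-n^2$. In a pair of $W(J)$, either both factors are singular or neither is.

Let $W_0(J)^\perp$ be the orthogonal complement of $W_0(J)$ in $S_0$. Let $\Lambda_J:\mathbb R^{n\times n}\to W_0(J)^\perp$ be the inverse of the restriction of $L_J$. By (2.1), $\Lambda_J$ depends smoothly on $J$. For $Z\in S$ and $\zeta\in S_0$,

$$\operatorname{dist}(Z,W(J))=|\Lambda_JL_JZ|,\qquad\operatorname{dist}(\zeta,W_0(J))=|\Lambda_JL_J\zeta|. \tag{2.2}$$

For a unit vector $u$, let $P(J,u)$ be the projection onto $\{Z\in S:(L_JZ)u=0\}$. This manifold contains $W(J)$. Its $n$ defining equations are independent by (2.1), so $P(J,u)Z$ is smooth in $(J,u,Z)$.

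A *path* is a piecewise $C^1$ map $\Gamma:[0,T]\to\mathcal D$, parametrized so that $\|\Gamma'\|\le1$. Fix constants $\mu\ge0$, $\gamma,\tau>0$ and an integer $N$.

A *run of mesh $h$* along $\Gamma$ consists of times $0=t_0\le t_1\le\cdots$, vectors $s_k\ne0$ and $y_k$, and pairs $Z_k$ generated by (1.3), such that

$$Z_0\in W(\Gamma(0)),\qquad t_{k+1}-t_k\le h,\qquad\|y_k-\Gamma(t_k)s_k\|\le\mu h\|s_k\|. \tag{2.3}$$

Put $u_k=s_k/\|s_k\|$ and $J_k=\Gamma(t_k)+(y_k-\Gamma(t_k)s_k)s_k^T/\|s_k\|^2$. Then $y_k=J_ks_k$. For small $h$ we have $J_k\in\mathcal D$ and

$$Z_{k+1}=P(J_k,u_k)Z_k,\qquad\|J_k-\Gamma(t_k)\|\le\mu h. \tag{2.4}$$

The update is defined even at a singular pair, but there the iteration (1.2) breaks down.

A run is *complete* if its last index $m$ satisfies $t_m=T$ and $mh\le\tau$. It is *independent* if any $N$ consecutive steps satisfy

$$\sum_{j=k}^{k+N-1}(v^Tu_j)^2\ge\gamma\|v\|^2\quad\text{for all }v\in\mathbb R^n. \tag{2.5}$$

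**EXAMPLE 1.** Linear systems: If $F(x,t)=\Gamma(t)x-b(t)$, the last condition in (2.3) holds with $\mu=0$ for any steps.

**EXAMPLE 2.** Continuation: Let $F$ be of class $C^2$, let $x(t)$ be a curve of regular solutions, and let $\Gamma(t)=\partial_xF(x(t),t)$. The last condition in (2.3) holds as long as the evaluation points stay within $O(h)$ of $x(t_k)$.

**EXAMPLE 3.** Special iterations (cf. [15]): Suppose that every $q$-th update uses an extra evaluation with $s_k=he_i$, where $i$ runs cyclically through $1,\dots,n$. Then (2.5) holds with $N=qn$ and $\gamma=1$, whatever the other steps are.

## 3. TRANSPORT AND DEGENERATION RESULTS

Paths are taken in a compact set $\mathcal K\subset\mathcal D$, and $h$ is small. In Lemmas 3.1–3.3, the constants and the upper bound on $h$ depend only on the method, $\mathcal K$, $\mu$, $N$, $\gamma$ and a given $\rho>0$. They do not depend on $T$. By (2.2), changing $J\in\mathcal K$ by $O(h)$ changes the distance from a bounded pair to $W(J)$ or $W_0(J)$ by $O(h)$.

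The *transport* of $Z_0\in W(\Gamma(0))$ along $\Gamma$ is the solution $Z(t)=(A(t),R(t))$ of the linear equation

$$Z'=\Lambda_{\Gamma}(A\Gamma'),\qquad Z(0)=Z_0. \tag{3.1}$$

It does not depend on the parametrization, and reversing the path undoes it.

**LEMMA 3.1.** The transport satisfies $Z(t)\in W(\Gamma(t))$ and $Z'(t)\perp W_0(\Gamma(t))$. The map $Z_0\mapsto Z(t)$ is an affine isometry. There is an orthonormal basis $\{\zeta_i(t)\}$ of $W_0(\Gamma(t))$ with $\zeta_i'(t)\in W_0(\Gamma(t))^\perp$ and $|\zeta_i'|\le C$.

**PROOF.** We have $Z'\in W_0(\Gamma)^\perp\subset S_0$ and $(L_\Gamma Z)'=L_\Gamma Z'-A\Gamma'=0$. In the same way, solutions which start in $W_0(\Gamma(0))$ remain in $W_0(\Gamma(t))$. Their derivatives are orthogonal to this space, so their scalar products are constant. Apply this to differences of transports and to an orthonormal basis of $W_0(\Gamma(0))$. ∎

For a run, write $\delta_k=\operatorname{dist}(Z_k,W(\Gamma(t_k)))$. The next lemma says that accurate factors must follow the transport. It makes no assumption on the directions of the steps.

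**LEMMA 3.2.** If $|Z_j|\le\rho$ and $\delta_j\le\eta$ for all $j\le k$, then

$$|Z_k-Z(t_k)|\le C(\eta+h)(1+kh).$$

**PROOF.** Let $\zeta$ be one of the $\zeta_i$, and let $j<k$. By (2.4), $Z_{j+1}-Z_j$ is orthogonal to $W_0(J_j)$, and its norm is at most $\operatorname{dist}(Z_j,W(J_j))\le\eta+Ch$. Since $\zeta(t_j)$ is within $Ch$ of $W_0(J_j)$,

$$|\langle Z_{j+1}-Z_j,\zeta(t_j)\rangle|\le C(\eta+h)h.$$

For any fixed $Y\in S$, Lemma 3.1 gives

$$\Big|\frac d{dt}\langle Y-Z(t),\zeta(t)\rangle\Big|=|\langle Y-Z(t),\zeta'(t)\rangle|\le C\operatorname{dist}(Y,W(\Gamma(t))). \tag{3.2}$$

For $Y=Z_{j+1}$ and $t\in[t_j,t_{j+1}]$, the right-hand side is at most $C(\eta+h)$.

So $\langle Z_j-Z(t_j),\zeta(t_j)\rangle$ starts at zero and changes by at most $C(\eta+h)h$ per step. This bounds the component of $Z_k-Z(t_k)$ in $W_0(\Gamma(t_k))$. The orthogonal component has norm $\delta_k\le\eta$. ∎

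**LEMMA 3.3.** There is $\theta<1$ with the following property. If the updates of an independent run are applied from index $k$ to any $Z_k\in S$ with $|Z_k|\le\rho$, then for $k\le j\le k+N$, as far as the run extends,

$$|Z_j-Z_k|\le C(\delta_k+h),\qquad\delta_j\le\delta_k+Ch,\qquad\delta_{k+N}\le\theta\delta_k+Ch.$$

**PROOF.** Put $J=\Gamma(t_k)$, and let $\bar Z$ be the projection of $Z_k$ onto $W(J)$. Define $Y_k=Z_k$, $Y_{j+1}=P(J,u_j)Y_j$ and $\Delta_j=Y_{j+1}-Y_j$. By Pythagoras' theorem,

$$|Y_j-\bar Z|^2=\delta_k^2-\sum_{i=k}^{j-1}|\Delta_i|^2. \tag{3.3}$$

In particular, the $Y_j$ are bounded. The projections are nonexpansive and smooth in $J$, and $\|J_j-J\|\le(\mu+N)h$. Hence $|Z_j-Y_j|\le Ch$, and the first two inequalities follow from (3.3).

Let $E=L_JZ_k$. Since $(L_JY_{j+1})u_j=0$, we have $\|Eu_j\|\le C|Y_{j+1}-Y_k|$. Using (2.2), and applying (2.5) to the rows of $E$, we obtain

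$$\delta_k^2\le C\|E\|_F^2\le\frac C\gamma\sum_{j=k}^{k+N-1}\|Eu_j\|^2\le C'\sum_{i=k}^{k+N-1}|\Delta_i|^2,$$

where we may take $C'>1$. By (3.3), the last inequality of the lemma holds with $\theta^2=1-1/C'$. ∎

**THEOREM 3.1.** Given $\Gamma$ and $Z_0$, there are $C,h_0>0$ such that every independent run of mesh $h\le h_0$ satisfies

$$|Z_k-Z(t_k)|\le Ch\quad\text{whenever }kh\le\tau.$$

**PROOF.** Take $\rho=\max|Z(t)|+2$, and suppose that $|Z_j|\le\rho-1$ for $j<k$. Since $\delta_0=0$, applying Lemma 3.3 at the multiples of $N$ gives $\delta_j\le Ch$ for $j\le k$, and $|Z_k-Z_{k-1}|\le Ch$. Thus $|Z_k|\le\rho$ for small $h$. Lemma 3.2 now gives the estimate at $k$, with a constant independent of $k$. For small $h$ it implies $|Z_k|\le\rho-1$, which completes the induction. ∎

We now study the transport around closed paths. On the manifold $\{(J,Z):J\in\mathcal D,\ Z\in W(J)\}$, each $X\in\mathbb R^{n\times n}$ defines a vector field

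$$\xi_X(J,Z)=(X,\Lambda_J(AX)).$$

We call $Z\in W(J)$ *flat* if all the Lie brackets $[\xi_X,\xi_Y]$ vanish at $(J,Z)$. We also define a scalar product of matrices by

$$(E,E')_J=\langle\Lambda_JE,\Lambda_JE'\rangle.$$

**LEMMA 3.4.** A pair $Z\in W(J)$ is flat if and only if

$$(AX,A_\zeta Y)_J=(AY,A_\zeta X)_J\quad\text{for all }X,Y\in\mathbb R^{n\times n},\ \zeta\in W_0(J). \tag{3.4}$$

**PROOF.** The bracket equals $(0,\kappa)$, where $\kappa=\xi_X(\Lambda_J(AY))-\xi_Y(\Lambda_J(AX))$. It is tangent to the manifold, so $\kappa\in W_0(J)$.

Extend a given $\zeta$ to a smooth function $\zeta(J)\in W_0(J)$. Differentiating $L_J\zeta(J)=0$ in the direction $X$ gives $L_J(d\zeta[X])=A_\zeta X$. Hence the component of $d\zeta[X]$ in $W_0(J)^\perp$ is $\Lambda_J(A_\zeta X)$. Differentiating $\langle\Lambda_J(AY),\zeta(J)\rangle=0$ along $\xi_X$ then gives

$$\langle\xi_X(\Lambda_J(AY)),\zeta\rangle=-(AY,A_\zeta X)_J.$$

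Therefore $\langle\kappa,\zeta\rangle=(AX,A_\zeta Y)_J-(AY,A_\zeta X)_J$. ∎

For a nonsingular $Z\in W(J)$, the redundancy of the factorization is described by the space

$$\mathcal G(Z)=\{A_\zeta A^{-1}:\zeta\in W_0(J)\}=\{R_\zeta R^{-1}:\zeta\in W_0(J)\},$$

which has dimension $\dim S-n^2$. Condition (3.4) says that $E\mapsto GE$ is self-adjoint for $(\cdot,\cdot)_J$, for every $G\in\mathcal G(Z)$.

We say that the method *has a triangular factor* if one of $S_A,S_R$ consists only of upper triangular matrices, or only of lower triangular matrices. The elements of $\mathcal G(Z)$ are then triangular of the same type.

**LEMMA 3.5.** Suppose that the method has a triangular factor and that $Z\in W(J)$ is nonsingular and flat. Then $\mathcal G(Z)$ contains no nonzero matrix with zero diagonal, and every pair in $W(J)$ is flat.

**PROOF.** Left multiplication by a triangular matrix with zero diagonal is nilpotent. A nilpotent operator which is self-adjoint or skew-adjoint is zero. This proves the first assertion.

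For $G,G'\in\mathcal G(Z)$, the commutator $GG'-G'G$ has zero diagonal and acts as a skew-adjoint operator. So $G$ and $G'$ commute, and $(I+G')G$ acts as a self-adjoint operator.

The first factor of any pair in $W(J)$ is $(I+G')A$ for some $G'\in\mathcal G(Z)$. If $A_\zeta=GA$, then

$$((I+G')AX,A_\zeta Y)_J=(AX,(I+G')GAY)_J,$$

which is symmetric in $X$ and $Y$. Apply Lemma 3.4. ∎

Fix $J^*\in\mathcal D$. In the rest of this section, a *ball* is an open ball in $\mathcal D$ centered at $J^*$, and a *loop* is a path which begins and ends at $J^*$. A pair $Z\in W(J^*)$ is *repeatable* if, in some ball, every loop transports $Z$ to itself.

**LEMMA 3.6.** If $Z$ is repeatable, there is a smooth map $\mathcal Z$ on a ball such that every path in that ball from $J^*$ to $J$ transports $Z$ to $\mathcal Z(J)$. All the pairs $\mathcal Z(J)$ are flat. Conversely, if all pairs in $W(J)$ are flat for all $J$ in a ball, then every pair in $W(J^*)$ is repeatable.

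**PROOF.** Define $\mathcal Z(J)$ by transport along the segment from $J^*$ to $J$. This map is smooth, and repeatability implies that any other path in the ball gives the same pair. The fields $\xi_X$ are therefore tangent to the graph of $\mathcal Z$, and so are their brackets. A vector $(0,\kappa)$ tangent to a graph is zero.

The converse is the standard consequence of Frobenius' theorem that a connection with zero curvature over a simply connected set has path-independent transport [11, Ch. II, §9]. ∎

So a repeatable nonsingular pair stays in a compact set of nonsingular pairs along all paths in a small ball, however long they are. Our main theorem describes what happens otherwise.

**THEOREM 3.2.** Assume (2.1), suppose that the method has a triangular factor, and let $Z_0\in W(J^*)$ be nonsingular. Exactly one of the following holds.

(a) $Z_0$ is repeatable.

(b) In every ball, either some loop transports $Z_0$ to a pair in which a diagonal entry of the triangular factor has the opposite sign, or loops transport $Z_0$ to pairs of arbitrarily large norm.

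Case (b) holds, for every $\alpha$ and all scalar products in (1.3), if $\mathcal G(Z_0)$ contains a nonzero matrix with zero diagonal. In particular, it holds if

$$\dim S_A+\dim S_R>n^2+n. \tag{3.5}$$

If $S$ is a subspace, the alternative which occurs in (b) is the change of sign.

**PROOF.** Clearly (a) excludes (b). Suppose that (b) fails in some ball. By Lemma 3.1, the loops in this ball define a group of affine isometries of $W(J^*)$. The orbit of $Z_0$ is bounded, so its closed convex hull $\mathcal H$ is compact and invariant under the group.

Let $\hat Z$ be the centroid of $\mathcal H$ with respect to Lebesgue measure on its affine hull. It is fixed by the group, and hence repeatable. It also lies in the relative interior of $\mathcal H$.

Multiply each diagonal entry of the triangular factor by its sign at $Z_0$. We obtain $n$ affine functions which are nonnegative on $\mathcal H$ and positive at $Z_0$. Such functions are positive on the relative interior of $\mathcal H$. Therefore $\hat Z$ is nonsingular.

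By Lemma 3.6, $W(J)$ contains a nonsingular flat pair for every $J$ in a smaller ball. By Lemma 3.5, all pairs over this ball are flat. The converse part of Lemma 3.6 gives (a).

In case (a), $Z_0$ is flat by Lemma 3.6. By Lemma 3.5, an element of $\mathcal G(Z_0)$ is then determined by its diagonal, so $\dim S-n^2\le n$. This proves both sufficient conditions for (b).

Finally, if $S$ is a subspace, then $W=W_0$ and the transport preserves $|Z|$. ∎

We now return to the iteration.

**THEOREM 3.3.** Assume case (b) of Theorem 3.2, fix any ball, and consider runs which start at $Z_0$.

(i) For every compact set $\mathcal C$ of nonsingular pairs, there is a loop $\Gamma$ in the ball with the following property. Given $\mu$ and $\tau$, there are $\eta,h_0>0$ such that no complete run of mesh $h\le h_0$, independent or not, satisfies

$$Z_k\in\mathcal C\quad\text{and}\quad\|B_k-\Gamma(t_k)\|\le\eta\qquad\text{for all }k.$$

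(ii) If $S$ is a subspace, there is a loop in the ball along which every complete independent run of small mesh $h$ produces a triangular factor with a diagonal entry of size $O(h)$.

(iii) If $S$ is a subspace and $h>0$, there is a finite sequence of linear systems on which the method, doing one iteration per system, reaches an exactly singular pair. The matrices lie in the ball, consecutive matrices differ by at most $h$, and the steps are $e_1,\dots,e_n,e_1,\dots$

**PROOF.** (i) By (b) and continuity, there is a loop whose transport satisfies $Z(\bar t)\notin\mathcal C$ for some $\bar t$. A run with the two stated properties has $L_{\Gamma(t_k)}Z_k=A_k(B_k-\Gamma(t_k))$, so $\delta_k\le C\eta$. Choose $k$ with $|t_k-\bar t|\le h$. Lemma 3.2 gives

$$0<\operatorname{dist}(Z(\bar t),\mathcal C)\le C(\eta+h)(1+\tau),$$

which is false for small $\eta$ and $h$.

(ii) Take a loop which reverses the sign of a diagonal entry. In the transport, this entry vanishes at some time. Apply Theorem 3.1 at the nearest $t_k$.

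(iii) Take the same loop $\Gamma:[0,T]\to\mathcal D$ and an integer $m\ge T/h$. For $\sigma\in[0,T]$, consider the run with $t_k=k\sigma/m$, cyclic coordinate steps and $y_k=\Gamma(t_k)s_k$. It is independent, and $Z_m$ is continuous in $\sigma$ by (2.4).

For $\sigma=0$ we have $Z_m=Z_0$. For $\sigma=T$ and large $m$, the chosen diagonal entry has the opposite sign, by Theorem 3.1. So $Z_m$ is singular for some $\sigma$.

Stop this run at its first singular pair. For the earlier indices, define $x^{k+1}=x^k+s_k$ and $b_k=\Gamma(t_k)x^k+B_ks_k$. Applied to the system $\Gamma(t_k)x=b_k$, iteration (1.2) takes exactly the step $s_k$. ∎

Small loops must be long in order to do harm. If $\|\Gamma(t)-\Gamma(0)\|\le\varepsilon$ for all $t$, then $\operatorname{dist}(Z_0,W(\Gamma(t)))\le C\varepsilon$. So (3.2) with $Y=Z_0$ gives

$$|Z(t)-Z_0|\le C\varepsilon(1+t). \tag{3.6}$$

Degeneration therefore requires a length of order at least $1/\varepsilon$. Example 5 below attains this order.

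## 4. SOME PARTICULAR METHODS IN THE FAMILY

In this section $\|\cdot\|_a=\|\cdot\|_b=\|\cdot\|_F$. As in [12], $M$ denotes the set of all matrices, $UT$ and $LT$ the upper and lower triangular ones, $UT1$ and $LT1$ those with unit diagonal, $D$ the diagonal matrices, and $I$ the identity alone.

Table 1 lists the nineteen methods of [12, Table 1]. If one factor ranges over $M$, we take $\mathcal D$ to be all nonsingular matrices. Otherwise $\mathcal D$ consists of those which have the corresponding L-U or U-L factorization. In every case there is a smooth nonsingular factorization $\mathcal Z=(\mathcal A,\mathcal R):\mathcal D\to S$, so (2.1) holds. Both the update and the transport act on each row of the pair separately.

| $S_A\backslash S_R$ | M | UT | UT1 | LT | LT1 | D | I |
|---|---|---|---|---|---|---|---|
| **M** | safe | singular | unbounded | singular | unbounded | safe | safe |
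| **UT** | singular | – | – | safe | safe | – | – |
| **UT1** | unbounded | – | – | safe | – | – | – |
| **LT** | singular | safe | safe | – | – | – | – |
| **LT1** | unbounded | safe | – | – | – | – | – |
| **D** | safe | – | – | – | – | – | – |
| **I** | safe | – | – | – | – | – | – |

Table 1: The dense methods along a path. The labels are explained by Theorems 4.1 and 4.2.

### A. METHODS WHICH DEGENERATE

**THEOREM 4.1.** For the eight methods marked "singular" or "unbounded", case (b) of Theorem 3.2 holds at every nonsingular pair. For the four marked "singular", loops reverse the sign of a diagonal entry, and all of Theorem 3.3 applies. For the four marked "unbounded", loops make the norms and condition numbers of the transported factors arbitrarily large.

**PROOF.** Let $G\neq0$ be strictly triangular, of the same type as the triangular factor. Then $GZ_0\in W_0(J^*)$, so $G\in\mathcal G(Z_0)$ and (b) holds.

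In the first four methods, $S$ is a subspace. In the other four the diagonal is fixed, so the transported pairs must be unbounded. Since $R=AJ^*$, both factors are unbounded, while their determinants are constant. ∎

The table also shows that the hypotheses of Theorem 3.2 are sharp.

For the dense-diagonal method $(M,D)$, each row of a transported pair lies on a line determined by $J$ and keeps its norm. Hence every pair is repeatable. Since $\dim S=n^2+n$, the threshold in (3.5) cannot be lowered.

For the dense-dense method $(M,M)$, the space $\mathcal G(Z)$ contains nonzero nilpotent matrices. By Lemmas 3.4 and 3.6, no nonsingular pair is repeatable. However, all rows are transported by the same isometry, so

$$\alpha AA^T+\beta RR^T=A(\alpha I+\beta\Gamma\Gamma^T)A^T$$

is constant, and the factors never degenerate. Thus the dichotomy fails without a triangular factor.

### B. METHODS WHICH CAN BE REUSED INDEFINITELY

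**THEOREM 4.2.** Consider one of the eleven methods marked "safe", and let $\mathcal K\subset\mathcal D$ be compact. There are $C,h_0>0$ such that, along every path in $\mathcal K$ of any length, every independent run of mesh $h\le h_0$ with nonsingular $Z_0$ has only nonsingular pairs and satisfies

$$\|B_k-\Gamma(t_k)\|\le Ch\quad\text{for all }k.$$

The same holds for the other eight methods if $Z_k$ is replaced by $\mathcal Z(B_k)$ whenever $N$ divides $k$.

**PROOF.** We first show that, for the safe methods, this replacement does not affect the subsequent matrices $B_j$. Two nonsingular pairs which represent the same matrix are related by $Z'=GZ$, with $G=A'A^{-1}=R'R^{-1}$. There are three cases.

- In the six safe methods involving $I$, $UT1$ or $LT1$, necessarily $G=I$.
- In $(M,D)$, $(D,M)$, $(LT,UT)$ and $(UT,LT)$, the matrix $G$ is diagonal and each row is updated by a linear map.
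- In $(M,M)$, all rows are updated by the same linear map.

In each case the update commutes with $G$. So it suffices to prove the theorem with the replacements.

Let $\mathcal K'\subset\mathcal D$ be a compact neighborhood of $\mathcal K$, and let $\rho=\max_{\mathcal K'}|\mathcal Z|$. For $B_k\in\mathcal K'$, put

$$d_k=\operatorname{dist}\big(\mathcal Z(B_k),W(\Gamma(t_k))\big)=\big|\Lambda_{\Gamma(t_k)}\big(\mathcal A(B_k)(B_k-\Gamma(t_k))\big)\big|.$$

This number lies between two fixed positive multiples of $\|B_k-\Gamma(t_k)\|$.

Suppose that $N$ divides $k$, that $Z_k=\mathcal Z(B_k)$, and that $d_k+h$ is small. By Lemma 3.3, the next $N$ pairs are within $C(d_k+h)$ of $Z_k$. So they are nonsingular, and

$$B_j\in\mathcal K',\qquad\|B_j-\Gamma(t_j)\|\le C(d_k+h)\qquad(k\le j\le k+N). \tag{4.1}$$

The next replacement multiplies $Z_{k+N}$ by $G=\mathcal A(B_{k+N})A_{k+N}^{-1}=I+O(d_k+h)$. Since $L_J(GZ)=GL_JZ$, formula (2.2) and Lemma 3.3 give

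$$d_{k+N}\le\big(1+C(d_k+h)\big)(\theta d_k+Ch).$$

Choose $C_1$ with $\theta C_1+C<C_1$. For small $h$, $d_k\le C_1h$ implies $d_{k+N}\le C_1h$. Since $d_0=0$, the result follows from (4.1) by induction. ∎

For the dense-triangular method, one may take $\mathcal Z$ to be the Q-R factorization. Since (2.5) forces $N\ge n$, the repair costs $O(n^2)$ operations per update on average, and no evaluations of $F$.

### C. THE DENSE-TRIANGULAR METHOD

For $(M,UT)$ the drift can be computed explicitly. Write $\Gamma(t)=Q(t)U(t)$, where $Q$ is orthogonal with columns $q_i$, and $U$ is upper triangular with positive diagonal. Put $b=u_{n-1,n-1}$, $c=u_{n-1,n}$ and $d=u_{nn}$.

**LEMMA 4.1.** The transport of a nonsingular pair satisfies $r_{n-1,n-1}(t)=\nu(t)\cos\varphi(t)$, where $\nu(t)>0$ and

$$\varphi'=\omega:=\frac{\alpha}{\sqrt{(\alpha+\beta b^2)(\alpha+\beta d^2)+\alpha\beta c^2}}\left(q_{n-1}^Tq_n'+\frac{\beta\,c\,d'}{\alpha+\beta d^2}\right). \tag{4.2}$$

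**PROOF.** The computation is given in the Appendix.

In the next two examples, $Z_0$ is the exact Q-R pair $(Q(0)^T,U(0))$.

**EXAMPLE 4.** Rotations: Let $n=2$, and let $\Gamma(t)$ be the rotation by the angle $t$. Then $U=I$ and $\omega=-\alpha$, and we find $r_{11}(t)=\cos\alpha t$. With $\alpha=1/2$, the transported factors are singular after half a turn, although every Jacobian is orthogonal.

**EXAMPLE 5.** Small oscillations: Let $\Gamma(t)$ agree with the identity except for the entries $c=\varepsilon\cos t$ and $d=1+\varepsilon\sin t$. Then $\varphi(0)=O(\varepsilon)$ and

$$\omega=\alpha\beta\varepsilon^2(1+O(\varepsilon))\cos^2t.$$

So $r_{n-1,n-1}$ vanishes after $(1+O(\varepsilon))/(2\alpha\beta\varepsilon^2)$ periods. Each period has length $2\pi\varepsilon$, so the total length has the order $1/\varepsilon$ allowed by (3.6).

This behavior is typical of periodic problems.

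**THEOREM 4.3.** Let $\Gamma$ be a periodic $C^1$ path of nonsingular matrices, and let $\Theta$ be the integral of $\omega$ over one period. If $\Theta\ne0$, the dense-triangular transport of every nonsingular pair becomes singular within $\lfloor\pi/|\Theta|\rfloor+1$ periods. Every complete independent run of small mesh $h$ over these periods has $r_{n-1,n-1}=O(h)$ at some step. Among the paths of a given period, with no restriction on speed, those with $\Theta\ne0$ form an open dense set in the $C^1$ topology.

**PROOF.** Over the stated number of periods, $\varphi$ changes by more than $\pi$, so $\cos\varphi$ vanishes. The assertion on runs follows from Theorem 3.1.

The function $\Theta$ is continuous, which gives openness. It is also real analytic along segments in the space of paths, because (4.2) is analytic in $(\Gamma,\Gamma')$. If $\Theta$ vanished on an open set, it would therefore vanish on a whole connected component of that space.

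Take a path in this component and insert a detour: travel to the loop of Example 5, go around it once, and return the same way. If $\det\Gamma<0$, first multiply that loop on the left by a reflection, which leaves $\omega$ unchanged. The detour is contractible, so after reparametrization the new path lies in the same component. But the detour adds a nonzero amount to $\Theta$, a contradiction. ∎

## 5. FINAL REMARKS

The members of Martínez's family share one local convergence theory, but they behave differently when their factors are reused along a path. In the dense case, a method with a triangular factor can afford at most $n$ redundant parameters, whatever scalar products define the least change. With Frobenius norms, small mesh and independent steps, the Johnson–Austria, dense-diagonal and dense-dense methods need no refactorization in exact arithmetic. The dense-triangular method does need it, and Theorem 4.2 gives an inexpensive schedule.

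The results have three limits. Hypothesis (2.1) excludes the sparse members of the family, such as the block-angular methods suggested in [12]. For general scalar products we have shown that harmful loops exist, while genericity was proved only for the dense-triangular method with Frobenius norms. Finally, for the four "unbounded" methods we have proved that the factors become ill-conditioned, but we have not estimated the resulting error in $B_k$.

## APPENDIX. PROOF OF LEMMA 4.1

Write a row of a pair as $(a,r)\in\mathbb R^n\times\mathbb R^n$, with squared norm $\alpha\|a\|^2+\beta\|r\|^2$. Row $n-1$ of a pair in $W(\Gamma)$ satisfies $r=U^TQ^Ta$ and $r_j=0$ for $j<n-1$. It therefore lies in the plane spanned by

$$z_1=(q_{n-1},\,be_{n-1}+ce_n),\qquad z_2=(q_n,\,de_n).$$

Put $p=|z_2|^2=\alpha+\beta d^2$. We have $\langle z_1,z_2\rangle=\beta cd$, and the Gram determinant of $z_1,z_2$ is

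$$g=(\alpha+\beta b^2)(\alpha+\beta d^2)+\alpha\beta c^2.$$

An orthonormal basis of the plane is

$$v=\frac{z_2}{\sqrt p},\qquad w=\sqrt{\frac pg}\left(z_1-\frac{\beta cd}{p}z_2\right).$$

By Lemma 3.1, the derivative of the row is orthogonal to the plane. So the row equals $\ell(w\cos\varphi+v\sin\varphi)$, where $\ell>0$ is constant and $\varphi'=\langle v',w\rangle$. Its diagonal entry is

$$r_{n-1,n-1}=\ell\,b\sqrt{p/g}\,\cos\varphi.$$

Finally, $\langle z_2',z_1\rangle=\alpha q_{n-1}^Tq_n'+\beta cd'$ and $\langle z_2',z_2\rangle=\beta dd'$. Hence

$$\varphi'=\frac1{\sqrt g}\left(\alpha q_{n-1}^Tq_n'+\beta cd'-\frac{\beta^2cd^2d'}p\right)=\frac\alpha{\sqrt g}\left(q_{n-1}^Tq_n'+\frac{\beta cd'}p\right),$$

which is (4.2). ∎
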